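# Near-Optimal Two-Sided Out-of-Distribution Guarantees for Ambiguity Sets Learned from Inclusive and Exclusive Distribution Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

When a decision must be made without data from the target distribution, an ambiguity set can be learned from distributions judged compatible or incompatible with it. Han recently proposed a multiple-kernel model for this task. With $N$ source distributions, $M$ kernels and an enlargement $\gamma$ of the squared radius, its out-of-distribution guarantee carries a complexity term of order $\sqrt{\log(2M)/(\gamma^2N)}$. We prove that, for the same model, this term can be replaced by its *square*, up to logarithms. Once $\gamma$ exceeds order $M\log^2N/N$, it can also be replaced by $M\log N/N$, which does not involve $\gamma$. The guarantees are two-sided and cover every optimal solution, including those with zero margin or unregularized kernel weights. Lower bounds show that the resulting coverage rate is optimal up to logarithms, and that for a fixed dictionary the same is true of the enlargement. The results extend to empirical embeddings and to the robust decision without nondegeneracy conditions.

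## 1 Introduction

Distributionally robust optimization chooses a decision by solving

$$\min_{\mathbf x\in\mathcal X}\ \sup_{\mathbb Q\in\mathcal U}\ \mathbb E_{\boldsymbol\xi\sim\mathbb Q}\{f(\mathbf x,\boldsymbol\xi)\}.\tag{1.1}$$

The optimal value bounds the true expected cost whenever the ambiguity set $\mathcal U$ contains the target distribution. For a target that has never been sampled, Li, Xu, Huang and Shang [13] introduced robust out-of-distribution stochastic optimization (RooDSO). It treats the target and the sources as draws from a meta-distribution, and learns $\mathcal U$ as a ball around their kernel mean embeddings.

Han [10] added *exclusive* sources, which the ball should avoid, and learned the kernel together with the ball. This model, RooDSO-HIEDC, builds on the convex small-sphere–large-margin program of [14]. It returns a score $h$, nonpositive exactly on the ball, and a margin $t^\star$. For $t^\star>0$, its main guarantee [10, Theorem 6] states that, with confidence $1-\delta$,

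$$\Psi^+\{h>\gamma\}\le\tau^++\frac2\gamma\mathfrak R^++\sqrt{\frac{\log(4/\delta)}{2N^+}},\qquad \Psi^-\{h\le0\}\le\tau^-+\frac2{t^\star}\mathfrak R^-+\sqrt{\frac{\log(4/\delta)}{2N^-}}.\tag{1.2}$$

Here $\Psi^\pm$ generate the $N^\pm$ inclusive and exclusive sources, $N=N^++N^-$, and $\tau^\pm$ are nominal levels set by the hyperparameters. The Rademacher complexities $\mathfrak R^\pm$ are bounded at order $\sqrt{\log(2M)/N^\pm}$.

Thus (1.2) needs $\gamma\gg N^{-1/2}$ to approach the nominal level, and a constant $\gamma$ to approach it at rate $N^{-1/2}$. Every enlargement makes (1.1) more conservative, which raises the following question.

**Problem 1.** *How much must the learned ball be enlarged, and how far can its two error probabilities then exceed their nominal levels?*

### Motivation

The sharpest available general tools do not settle Problem 1.

**Uniform margin bounds retain the square root.** The complexity term in (1.2) comes from [6]. The tight margin bound of Larsen and Schalburg [12] still has order $1/(\gamma\sqrt N)$ when a constant fraction of the sample violates the margin, as it typically does here. Hanneke and Kontorovich [11] obtain $1/(\gamma^2N)$ for the support vector machine, but in the realizable case.

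**Uniform stability needs a large enlargement.** The bound of Nguyen-Cung and Nguyen [15] is optimal for general stable algorithms [7]. For a score with stability $1/N$ and a ramp loss of width $\gamma$, it contributes order $1/(\gamma N)$, which reaches $N^{-1/2}$ only if $\gamma\gtrsim N^{-1/2}$. Moreover, the learned radius, margin and kernel weights need not be stable.

**Counting support measures can be vacuous.** Campi and Garatti [4, 5, 8] bound the risk by the fraction of active or violated constraints, with an $O(N^{-1/2})$ remainder in [8]. In a kernel space this fraction can equal one, whatever $\tau^\pm$ are.

There is nevertheless reason to expect a complexity term without a square root. In Gaussian linear models, quantile regression has an asymptotic coverage bias of order dimension over sample size [1]. Its leave-one-out coverage is also tied to its dual variables [9].

### Contributions

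- **A squared complexity term.** For every dictionary size and every $\gamma$, we replace the Rademacher term by a term of order $\log(2M)/(\gamma^2N^\pm)$, up to powers of $\log(N/\delta)$.
- **Enlargement of order nearly $1/N$.** For fixed $M$, the rate $N^{-1/2}$ is attained with $\gamma\asymp\log^2N/N$. Its leading term has the binomial variance $\tau^\pm(1-\tau^\pm)$.
- **Lower bounds for the model itself.** The enlargement, the sampling term and the complexity term are each shown to be necessary.
- **Fewer assumptions.** Zero margins are allowed. The two-layer guarantee needs no eigenvalue, interiority or strict complementarity condition.

**Structure.** Section 2 recalls the model. Section 3 states the guarantees and the lower bounds, and Section 4 concludes. Appendix A contains the proofs.

**Notation.** We write $[N]=\{1,\dots,N\}$, $x_+=\max\{x,0\}$ and $x_-=(-x)_+$. The probability simplex in $\mathbb R^M$ is $\Delta_M$. The letter $c$ denotes a positive absolute constant that may change from line to line.

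## 2 The RooDSO-HIEDC model

### 2.1 The learning problem

Let $\mathbb P_1,\dots,\mathbb P_N$ be probability measures on $\Xi$. Their indices are split into an inclusive set $J^+$ and an exclusive set $J^-$, of sizes $N^+$ and $N^-$. Fix hyperparameters $\nu,b>0$ and $\eta,\lambda\ge0$ in the admissible range of [10], namely

$$\tau^+:=\frac{N(\nu+\eta)}{N^+}<1,\qquad\tau^-:=\frac{N\eta}{bN^-}\le1 .$$

Put $(y_i,b_i)=(1,1)$ on $J^+$ and $(y_i,b_i)=(-1,b)$ on $J^-$.

**Assumption 1.** *The kernels $k_1,\dots,k_M$ are measurable and positive definite, have separable reproducing kernel Hilbert spaces $\mathcal H_m$, and satisfy $k_m(\boldsymbol\xi,\boldsymbol\xi)\le C$. The measures $\mathbb P_i$ are independent, with law $\Psi^\pm$ for $i\in J^\pm$.*

Let $\mu_{m,\mathbb Q}\in\mathcal H_m$ be the mean embedding of $\mathbb Q$. For $\beta\in\Delta_M$, set

$$\mu_{\beta,\mathbb Q}=(\sqrt{\beta_m}\,\mu_{m,\mathbb Q})_{m\in[M]},\qquad K_m(\mathbb P,\mathbb Q)=\langle\mu_{m,\mathbb P},\mu_{m,\mathbb Q}\rangle,\qquad K_\beta=\sum_m\beta_mK_m .$$

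A center $\mu_c\in\bigoplus_m\mathcal H_m$ and an offset $s=\|\mu_c\|^2-R^2$ define the score $h(\mathbb Q)=\|\mu_{\beta,\mathbb Q}-\mu_c\|^2-R^2$. Up to a factor of two, the program of [10] is

$$\min_{\beta\in\Delta_M,\ \mu_c,\ s\in\mathbb R,\ t\ge0}\ N\nu(\|\mu_c\|^2-s)-N\eta t+2\lambda\|\beta\|_2^2+\sum_{i\in J^+}h(\mathbb P_i)_++b\sum_{i\in J^-}\big(t-h(\mathbb P_i)\big)_+ .\tag{2.1}$$

### 2.2 Multipliers and nominal levels

Write $\vartheta=(\beta,s,t)$. Express each hinge as a maximum over $\alpha_i\in[0,b_i]$ and minimize over the center. This gives $\mu_c=(N\nu)^{-1}\sum_i\alpha_iy_i\mu_{\beta,\mathbb P_i}$ and the function

$$\begin{aligned}\mathscr L(\vartheta,\alpha)={}&2\lambda\|\beta\|_2^2-N\nu s-N\eta t+\sum_i\alpha_iy_i\big(K_\beta(\mathbb P_i,\mathbb P_i)+s\big)+t\sum_{i\in J^-}\alpha_i\\&-\frac1{N\nu}\sum_{i,j}\alpha_i\alpha_jy_iy_jK_\beta(\mathbb P_i,\mathbb P_j),\end{aligned}$$

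which is convex in $\vartheta$ and concave in $\alpha$. By the minimax theorem, every optimal solution of (2.1) comes from a saddle point $(\vartheta^\star,\alpha^\star)$ of $\mathscr L$. We regard $\alpha^\star$ as part of the solution. Optimality in $s$ and $t$ gives

$$\sum_{J^+}\alpha_i^\star=N\nu+\sum_{J^-}\alpha^\star_i,\qquad\sum_{J^-}\alpha_i^\star\ge N\eta\quad\text{(with equality if }t^\star>0).\tag{2.2}$$

Hence the observable *multiplier fractions*

$$\hat\tau^\pm:=\frac1{N^\pm}\sum_{i\in J^\pm}\frac{\alpha_i^\star}{b_i}$$

equal $\tau^\pm$ whenever $t^\star>0$.

## 3 Analysis of the model

### 3.1 Two-sided out-of-distribution guarantees

For an optimal solution and $\gamma>0$, define the error probabilities

$$p^+(\gamma)=\Psi^+\{h>\gamma\},\qquad p^-(\gamma)=\Psi^-\{h<t^\star-\gamma\}.$$

For $\delta\in(0,1)$, put

$$\kappa=\frac{C\max\{1,b\}}\nu,\qquad\ell=\log\frac{16N}\delta,\qquad\gamma_N=\frac{c_0\,\kappa M\ell^2}N,$$

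where $c_0$ is a sufficiently large absolute constant. Finally, let

$$d_0(\gamma)=\Big(1+\frac{\kappa^2\ell^3}{\gamma^2}\Big)(\ell+\log M),\qquad d(\gamma)=\begin{cases}\min\{M\ell,\ d_0(\gamma)\},&\gamma\ge\gamma_N,\\ d_0(\gamma),&\gamma<\gamma_N.\end{cases}$$

**Theorem 1** (Two-sided generalization with a squared complexity term). *Suppose Assumption 1 holds, and fix $\gamma>0$ and $\delta\in(0,1)$.*

*(a) With probability at least $1-\delta$, every optimal solution of (2.1) satisfies, for both signs,*

$$p^\pm(\gamma)\le\hat\tau^\pm+\sqrt{\frac{\log(4/\delta)}{2N^\pm}}+\frac{c\,d(\gamma)}{N^\pm}.\tag{3.1}$$

*(b) With probability at least $1-\delta$, every optimal solution with $t^\star>0$ satisfies, for both signs,*

$$p^\pm(\gamma)\le\tau^\pm+\sqrt{\frac{2\tau^\pm(1-\tau^\pm)\log(4/\delta)}{N^\pm}}+\frac{c\,d(\gamma)}{N^\pm}.\tag{3.2}$$

To compare with (1.2), fix $M$, $\delta$ and the hyperparameters, and take $\gamma=\gamma_N$. The Rademacher bound is then vacuous, whereas the last term of (3.2) is $O(\log N/N^\pm)$.

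On the exclusive side, $\Psi^-\{h\le0\}\le p^-(\gamma_N)$ as soon as $t^\star>\gamma_N$. The factor $1/t^\star$ therefore disappears, and incompatible distributions are also kept out of nearly the whole margin. The inclusive statements and their proofs remain valid when $N^-=0$ and $\eta=0$, so they also apply to RooDSO [13].

**Remark 1** (Idea of the proof). For the analysis only, we move each hinge of one family by an independent logistic threshold. The perturbed program is a stable compression scheme, so its risk is close to its fraction of active or violated constraints, with no complexity term. It remains to control the region where the perturbed and original solutions disagree. Convexity bounds the sample in this region in terms of the multiplier mass $D$ of the measures that are not clear violators. Estimating the region to within a small *constant factor* then costs a fraction of $D$, plus $O(d(\gamma))$. Since $N^\pm\hat\tau^\pm$ exceeds the number of clear violators by exactly $D$, only $O(d(\gamma))$ is left.

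### 3.2 Sharpness of the guarantees

The next result concerns the optimal solutions of (2.1), so it limits every possible analysis of the model.

**Proposition 2** (Lower bounds). *Let $N^+=N^-=N/2$ and $C=1$. Fix $\nu,\eta,b>0$ and $\lambda\ge0$ with $\tau^\pm<1$. For every $M$, each statement below holds for suitable meta-distributions and strictly positive definite kernels on a finite set. Each event refers to all optimal solutions and includes $t^\star>0$.*

*(a) With probability at least $0.9$, both $p^+(\gamma)$ and $p^-(\gamma)$ are at least $0.9$ for all $\gamma<4\eta/(\nu N)$.*

*(b) Fix $x>0$ and let $\gamma_0=\eta^2/(\nu(\nu+\eta))$. With probability at least $\Phi(-x)-o(1)$ as $N\to\infty$, where $\Phi$ is the standard normal distribution function,*

$$p^+(\gamma)\ge\tau^++x\sqrt{\tau^+(1-\tau^+)/N^+}\qquad\text{for all }\gamma<\gamma_0 .$$

*(c) There is $c_1>0$, depending only on the hyperparameters, with the following property. If $N$ is large and $\bar m:=\min\{M,\gamma^{-2},N\}\ge\sqrt N/c_1$, then $p^+(\gamma)\ge\tau^++c_1\bar m/N$ with probability at least $0.9$.*

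For fixed $M$, part (a) shows that $\gamma_N$ is optimal within a factor of order $\ell^2$. Part (b) shows that the coefficient $\sqrt{2\log(4/\delta)}$ in (3.2) is asymptotically optimal as $\delta\to0$. For fixed $\delta<1/2$ and $\gamma_N\le\gamma<\gamma_0$, parts (b) and (c) together with Theorem 1 identify the worst-case excess miscoverage as

$$\frac1{\sqrt N}+\frac{\min\{M,\gamma^{-2},N\}}N,$$

up to powers of $\log(MN)$.

### 3.3 Empirical embeddings and the robust decision

Suppose now that each $\mathbb P_i$ is seen only through $n_i\ge n_0$ conditionally independent draws. We assume that the pairs $(\mathbb P_i,n_i)$ are independent, and identically distributed within each family. Equal sample sizes qualify, and deterministic unequal sizes can be subsampled to a common one.

Solve (2.1) on the empirical measures to obtain $(\hat\beta,\hat\mu_c,\hat R,\hat t)$, and set

$$\Delta=\sqrt{\frac C{n_0}}\big(1+\sqrt{2\log N}\big),\qquad\widehat{\mathcal U}=\Big\{\mathbb Q:\|\mu_{\hat\beta,\mathbb Q}-\hat\mu_c\|\le\sqrt{\hat R^2+\gamma}+\Delta\Big\}.$$

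**Corollary 3** (Two-layer guarantee). *Let $\epsilon^\pm$ be $1/N$ plus the right side of (3.1), computed from the empirical solution. With probability at least $1-\delta$ over both layers of randomness,*

$$\Psi^+\{\mathbb Q\notin\widehat{\mathcal U}\}\le\epsilon^+,\qquad\Psi^-\Big\{\|\mu_{\hat\beta,\mathbb Q}-\hat\mu_c\|<\sqrt{(\hat R^2+\hat t-\gamma)_+}-\Delta\Big\}\le\epsilon^- .$$

*On the same event, a new target $\mathbb P\sim\Psi^+$ satisfies, with probability at least $1-\epsilon^+$,*

$$\mathbb E_{\mathbb P}\{f(\mathbf x,\boldsymbol\xi)\}\le\sup_{\mathbb Q\in\widehat{\mathcal U}}\mathbb E_{\mathbb Q}\{f(\mathbf x,\boldsymbol\xi)\}\qquad\text{for all }\mathbf x\in\mathcal X .$$

*For solutions with $\hat t>0$, the same statement holds with (3.2) in place of (3.1).*

The corresponding results in [10] require nonsingular Gram matrices, interior kernel weights, $\lambda>0$ and strict complementarity. Corollary 3 needs none of these, and its correction $\Delta$ is explicit.

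## 4 Concluding remarks

The ambiguity set of RooDSO-HIEDC is more reliable than uniform convergence suggests. Its complexity term enters squared, and for a fixed dictionary an enlargement of order nearly $1/N$ gives binomial accuracy on both sides.

Some questions remain open. Our absolute constants are large, and neither they nor the logarithmic factors have been optimized. When $M$ grows with $N$, the behavior for $\gamma$ between $1/N$ and $M/N$ is not determined.

## Appendix A Proofs

### A.1 Additional notation

In Sections A.1–A.5 we fix one family $J\in\{J^+,J^-\}$ and condition on the other. Let $n=|J|$, let $\Psi$ be the law of the measures in $J$, and let $b_J$ be the common value of $b_i$ on $J$. Put

$$\bar b=\max\{1,b\},\qquad d=d(\gamma),\qquad\theta=\frac1{20},\qquad\sigma=\frac\gamma{160\,\ell},\qquad\Theta=\Delta_M\times[-3\kappa,3\kappa]\times[0,6\kappa].$$

Multipliers always range over $\prod_i[0,b_i]$. A pair $(\vartheta,\alpha)$ has the score

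$$h(\mathbb Q)=s+\sum_m\beta_m\Big[K_m(\mathbb Q,\mathbb Q)-\frac2{N\nu}\sum_i\alpha_iy_iK_m(\mathbb P_i,\mathbb Q)\Big].\tag{A.1}$$

Since $\nu<1$, each bracket has absolute value at most $C+2\kappa\le3\kappa$.

The *violation* $v$ is $h$ if $J=J^+$ and $t-h$ if $J=J^-$. In both cases the probability to be bounded is $\Psi\{v>\gamma\}$. The derivative $g_i=\partial\mathscr L/\partial\alpha_i$ equals $h(\mathbb P_i)$ on $J^+$ and $t-h(\mathbb P_i)$ on $J^-$. In particular, $g_i=v(\mathbb P_i)$ on $J$.

Random perturbation of constraints was used in [3] to remove degeneracy. We need a quantitative version. For $i\in J$, let $\zeta_i$ be i.i.d. logistic variables, independent of the data, with location $3\gamma/8$ and scale $\gamma/(8\ell)$. Put $\zeta_i=0$ for $i\notin J$, and let $\Pi$ be the common law of $Z_i=(\mathbb P_i,\zeta_i)$, $i\in J$. Two properties will be used.

- **(L1)** With probability at least $1-2ne^{-\ell}\ge1-\delta/8$, all $\zeta_i$ with $i\in J$ lie in $[\gamma/4,\gamma/2]$.
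- **(L2)** Shifting the argument by $\sigma$ changes the logistic distribution function, and its survival function, by a factor of at most $e^\theta$. Indeed, their logarithms are $(8\ell/\gamma)$-Lipschitz.

Let $v_\vartheta$ be the violation at a maximizer of $\mathscr L(\vartheta,\cdot)$. Let $\tilde v_\vartheta$ be the violation at a maximizer of $\alpha\mapsto\mathscr L(\vartheta,\alpha)-\sum_i\zeta_i\alpha_i$. The latter maximizer satisfies

$$(\alpha_i-a)(g_i-\zeta_i)\ge0\qquad\text{for all }i\in[N],\ a\in[0,b_i],\tag{A.2}$$

and the former satisfies the same with $\zeta=0$.

Finally, a *rectangle* $E$ is a product of two intervals, and $E^a=E+[-a,a]^2$.

### A.2 Stability with frozen weights and offsets

The following is the strong convexity argument of [2].

**Lemma 4.** *The function $\tilde v_\vartheta$ does not depend on the choice of maximizer. In supremum norm, it changes*

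*(i) by at most $4\kappa/N$ if one $Z_i$ is replaced;*

*(ii) by at most $9\kappa\sqrt\varepsilon$ if $\beta$ moves by at most $\varepsilon\le1$ in $\ell_1$ norm and $s,t$ each move by at most $\kappa\varepsilon$.*

*The same statements hold for $v_\vartheta$.*

*Proof.* Primes denote the second problem. By (A.2), $(\alpha_j-\alpha_j')(g_j-g_j')\ge0$ for every index $j$ whose data are unchanged.

In (i), $g_j-g_j'=-2y_j\langle\mu_{\beta,\mathbb P_j},\mu_c-\mu_c'\rangle$ for $j\ne i$. Summing over these indices gives

$$N\nu\|\mu_c-\mu_c'\|^2\le y_i\langle\alpha_i\mu_{\beta,\mathbb P_i}-\alpha_i'\mu_{\beta,\mathbb P_i'},\ \mu_c-\mu_c'\rangle\le2\bar b\sqrt C\,\|\mu_c-\mu_c'\|.$$

The violation therefore changes by at most $2\sqrt C\|\mu_c-\mu_c'\|\le4\kappa/N$. If no index is replaced, the same sum gives $\mu_c=\mu_c'$, which proves uniqueness.

In (ii), changing $\vartheta$ with $\alpha'$ fixed changes the violation and each $g_j$ by at most $5\kappa\varepsilon$, by (A.1). Let $\mu_c''$ be the center formed from $\beta$ and $\alpha'$. Summing over all $j$ gives $2N\nu\|\mu_c-\mu_c''\|^2\le5\kappa\varepsilon N\bar b$. The total change is at most $\sqrt{10}\,\kappa\sqrt\varepsilon+5\kappa\varepsilon\le9\kappa\sqrt\varepsilon$.

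Setting $\zeta=0$ covers $v_\vartheta$. ∎

### A.3 A compression inequality

The next lemma applies the moment method of Campi and Garatti [5, 8] with binomial weights. Put $\Lambda=\log(4/\delta)/n$ and, for a fixed $\rho\in(0,1/2]$,

$$\psi_\rho(x)=(1-x)\frac\Lambda\rho+x\Big(\frac\rho2+\rho^2\Big)+\frac\Lambda2 .$$

**Lemma 5.** *For each $T\subseteq J$, let $u_T$ be a real function determined by $(Z_i)_{i\in T}$, with $\Pi\{u_T\ge0\}<1$. Suppose $u_T=u_J$ whenever $T$ contains $T_0=\{i\in J:u_J(Z_i)\ge0\}$. Put $V=\Pi\{u_J\ge0\}$ and $\hat V=|T_0|/n$. Then $V-\hat V\le\psi_\rho(\hat V)$ with probability at least $1-\delta/4$.*

*Proof.* Fix $T$. If $T\supseteq T_0$, then $u_T(Z_i)<0$ for all $i\in J\setminus T$, and $\Pi\{u_T<0\}=1-V$. Conditioning on $(Z_i)_{i\in T}$ therefore gives

$$\mathbb E\big[\mathbf 1\{T\supseteq T_0\}(1-V)^{-(n-|T|)}\big]\le1 .$$

Multiply by $(1-\rho)^{|T|}\rho^{n-|T|}$ and sum over $T$ to obtain

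$$\mathbb E\Big[(1-\rho)^{n\hat V}\Big(1+\frac{\rho V}{1-V}\Big)^{n(1-\hat V)}\Big]\le1 .$$

Let $\omega=-\log(1-\rho)/\rho$. Its power series shows that $(1-\rho/2)^{-1}\le\omega\le1+\rho/2+\rho^2$. By Markov's inequality and $\log(1+z)\ge2z/(2+z)$, with probability at least $1-\delta/4$,

$$(1-\hat V)V\le\Big(\frac\Lambda\rho+\hat V\omega\Big)\Big(1-V\big(1-\tfrac\rho2\big)\Big)\le\frac\Lambda\rho(1-V)+\frac\Lambda2+\hat V\omega-\hat VV .$$

Hence $V\le(1-V)\Lambda/\rho+\Lambda/2+\hat V\omega$. This proves the claim when $V\ge\hat V$, and otherwise the claim is trivial. ∎

### A.4 Relative deviation bounds

We first use a factorial moment argument. See [11] for a related use of ghost samples.

**Lemma 6.** *Let $S=(Z_1,\dots,Z_n)$ be i.i.d. from $\Pi$. Let $F_S$ be an $\mathbb R^2$-valued function that is symmetric in $S$ and changes by at most $\varepsilon$, uniformly in each coordinate, when one entry of $S$ is replaced. Fix a rectangle $E$, an integer $r\ge1$ and $a\ge2r\varepsilon$. With probability at least $1-2e^{-\theta r}$,*

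$$\#\{i:F_S(Z_i)\in E\}\le e^\theta n\Pi\{F_S\in E^a\}+2r,\qquad n\Pi\{F_S\in E\}\le e^\theta\#\{i:F_S(Z_i)\in E^a\}+2r .$$

*Proof.* Let $X,p$ be the count and the probability for $E$, and let $X',p'$ be those for $E^a$. We use the convention $0/0=0$.

For an $r$-set $I\subseteq[n]$, form $S^I$ by replacing the entries in $I$ with a fixed point. The set $W_I=\{F_{S^I}\in E^{a/2}\}$ is independent of $(Z_i)_{i\in I}$, and

$$\{F_S\in E\}\subseteq W_I\subseteq\{F_S\in E^a\}.$$

Consequently

$$\mathbb E\frac{\mathbf 1\{F_S(Z_i)\in E\ \forall i\in I\}}{(p')^r}\le\mathbb E\frac{\mathbf 1\{Z_i\in W_I\ \forall i\in I\}}{\Pi(W_I)^r}\le1 .$$

Summing over $I$ gives $\mathbb E[\binom Xr(p')^{-r}]\le\binom nr$, and so $\mathbb E[((X-r)_+/(np'))^r]\le1$. Markov's inequality gives the first bound.

For the second bound, draw $r$ more points. Let $W=\{F_S\in E^{a/2}\}$, and let $Y$ be the number of the $n+r$ points that lie in $W$. For an $r$-set $I\subseteq[n+r]$, let $S_I$ be the pooled sample without $I$. Up to order, $S_I$ differs from $S$ in at most $r$ entries, so

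$$\{F_{S_I}\in E\}\subseteq W\subseteq\{F_{S_I}\in E^a\}.$$

Thus $Y\le X'(S_I)+r$ for every $I$. Also, at most $\binom Yr$ sets $I$ satisfy $F_{S_I}(Z_i)\in E$ for all $i\in I$. It follows that

$$\sum_I\mathbf 1\{F_{S_I}(Z_i)\in E\ \forall i\in I\}\binom{X'(S_I)+r}r^{-1}\le1 .$$

Taking expectations gives $\binom{n+r}r\mathbb E[p^r\binom{X'+r}r^{-1}]\le1$, and so $\mathbb E[(np/(X'+r))^r]\le1$. Markov's inequality completes the proof. ∎

**Lemma 7.** *Fix a rectangle $E$. With probability at least $1-\delta/24$, simultaneously for all $\vartheta,\vartheta'\in\Theta$, the map $F(\mathbb Q,\zeta)=(v_\vartheta(\mathbb Q),\ \tilde v_{\vartheta'}(\mathbb Q)-\zeta)$ satisfies*

$$\#\{i\in J:F(Z_i)\in E\}\le e^\theta n\Pi\{F\in E^\sigma\}+cd,\qquad n\Pi\{F\in E\}\le e^\theta\#\{i\in J:F(Z_i)\in E^\sigma\}+cd .$$

*Proof.* We approximate $F$ by a member $\bar F$ of a finite family. At any point where $\|F-\bar F\|_\infty\le\sigma/4$,

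$$F\in E\ \Rightarrow\ \bar F\in E^{\sigma/4},\qquad\bar F\in E^{3\sigma/4}\ \Rightarrow\ F\in E^\sigma.\tag{A.3}$$

*Case 1: $\gamma\ge\gamma_N$ and $d=M\ell$.* Take a net $\mathcal N\subset\Theta$ of resolution $\varepsilon=1/(81N^2)$ in the sense of Lemma 4(ii), with $|\mathcal N|\le(cN^2)^{M+2}$. Every $F$ is uniformly within $\kappa/N$ of the map $\bar F$ of some pair in $\mathcal N^2$. Each such $\bar F$ is symmetric in the sample and has stability $4\kappa/N$ by Lemma 4(i). Let

$$r=\big\lceil\theta^{-1}\log(48|\mathcal N|^2/\delta)\big\rceil\le cM\ell .$$

For $c_0$ large enough, $\gamma\ge\gamma_N$ implies $\sigma\ge16r\kappa/N$. Apply Lemma 6 to every $\bar F$, with the rectangle $E^{\sigma/4}$ and $a=\sigma/2$. A union bound and (A.3) give the claim.

*Case 2: $d=d_0(\gamma)$.* We use the sampling approximation of [16]. Put

$$\phi_{m,0}(\mathbb Q)=K_m(\mathbb Q,\mathbb Q),\qquad\phi_{m,i}(\mathbb Q)=K_m(\mathbb Q,\mathbb Q)-\frac{2\bar b}\nu y_iK_m(\mathbb P_i,\mathbb Q),\quad i\in[N].$$

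These functions are bounded by $3\kappa$. Draw $m$ from $\beta$. Independently, draw $i\in[N]$ with probability $\alpha_i/(N\bar b)$, and take $i=0$ otherwise. By (A.1), $h-s=\mathbb E\phi_{m,i}$.

Average $q=\lceil1152\kappa^2\ell/\sigma^2\rceil$ independent copies. By Hoeffding's inequality, the error at a given $\mathbb Q$ exceeds $\sigma/8$ with probability at most $2e^{-\ell}\le1/(8N)$. Consider the number of such bad training measures plus $N$ times the $\Psi$-measure of the bad set. Its expectation is below one. Hence some realization is accurate at all training measures, and outside a set of $\Psi$-measure at most $1/N$.

Round the constant term of the violation, which lies in $[-9\kappa,9\kappa]$, to a multiple of $\sigma/8$. Doing all this for both coordinates gives a map $\bar F$ within $\sigma/4$ of $F$ at all $Z_i$, and outside a set of $\Pi$-measure at most $2/N$.

This map is specified by $2q$ index pairs and two grid values. The number $L$ of specifications satisfies $\log L\le cq(\ell+\log M)\le cd$.

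Fix a specification, and condition on the at most $2q$ points $Z_i$ that it names. Then $\bar F$ is a fixed function, and the remaining points are i.i.d. Apply Lemma 6 to them with the rectangle $E^{\sigma/4}$, with $\varepsilon=a=0$, and with $r=\lceil\theta^{-1}\log(48L/\delta)\rceil\le cd$. Restoring the named points costs at most $2q$ in either inequality, and the exceptional set costs at most $3$. A union bound and (A.3) complete the proof. ∎

### A.5 Proof of Theorem 1

**Step 1: the solution lies in $\Theta$.** Let $(\vartheta^\star,\alpha^\star)$ be any optimal solution. By (2.2), some inclusive multiplier is positive, so some training measure has $h\ge0$.

Some training measure also has $h\le0$. Otherwise all inclusive multipliers equal one, and $\sum_{J^-}\alpha_i^\star=N^+-N\nu>N\eta$. This forces $t^\star=0$, and an exclusive measure with a positive multiplier then has $h\le0$, a contradiction. By (A.1), it follows that $|s^\star|\le3\kappa$ and $h\le6\kappa$ everywhere.

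If $t^\star>6\kappa$, all exclusive multipliers equal $b$, so $\hat\tau^-=1$ and the exclusive claim is trivial. Lowering $t^\star$ to $6\kappa$ then preserves $h$, $\alpha^\star$ and the saddle property. We may therefore assume $\vartheta^\star\in\Theta$. Write $v=v_{\vartheta^\star}$.

**Step 2: a perturbed program.** Fix $\varepsilon_0>0$ such that $\varepsilon_0\max_\Theta\|\vartheta\|_2^2\le b_J\gamma/4$. For $T\subseteq J$, consider

$$\min_{\vartheta\in\Theta}\ \max_{\alpha:\ \alpha_i=0\text{ for }i\in J\setminus T}\ \mathscr L(\vartheta,\alpha)-\sum_i\zeta_i\alpha_i+\varepsilon_0\|\vartheta\|_2^2 .$$

A saddle point exists by compactness. Its $\vartheta$ is unique by strict convexity, and its violation $\tilde v_T$ is unique by the proof of Lemma 4. Uniqueness and compactness make $\tilde v_T(\mathbb Q)$ continuous in the kernel values and perturbations, hence measurable.

Put $u_T(\mathbb Q,\zeta)=\tilde v_T(\mathbb Q)-\zeta$. Write $u=u_J$, and let $(\tilde\vartheta,\tilde\alpha)$ be a saddle point for $T=J$. If $u(Z_i)<0$, then $\tilde\alpha_i=0$ by (A.2). Deleting such indices therefore preserves the saddle point. Also $\Pi\{u_T\ge0\}<1$, because the logistic law has full support. So Lemma 5 applies.

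We work on the event where (L1) and Lemma 5 hold, and where Lemma 7 holds for the three rectangles

$$(\gamma,\infty)\times(-\infty,-\sigma),\qquad(-\infty,\gamma-\sigma]\times[0,\infty),\qquad\mathbb R\times\{0\}.$$

This event has probability at least $1-\delta/2$ and does not depend on the choice of optimal solution.

**Step 3: disagreement on the sample.** Let $g$ and $\tilde g$ be the $\alpha$-gradients of $\mathscr L$ at the original and perturbed saddle points. Using optimality in $\vartheta$ and concavity in $\alpha$ alternately,

$$\begin{aligned}\mathscr L(\vartheta^\star,\alpha^\star)&\le\mathscr L(\tilde\vartheta,\alpha^\star)\le\mathscr L(\tilde\vartheta,\tilde\alpha)+\langle\tilde g,\alpha^\star-\tilde\alpha\rangle\\&\le\mathscr L(\vartheta^\star,\tilde\alpha)+\frac{b_J\gamma}4+\langle\tilde g,\alpha^\star-\tilde\alpha\rangle\le\mathscr L(\vartheta^\star,\alpha^\star)+\frac{b_J\gamma}4+\langle g-\tilde g,\tilde\alpha-\alpha^\star\rangle .\end{aligned}$$

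By (A.2), $(\tilde\alpha_i-\alpha_i^\star)(\tilde g_i-\zeta_i)\ge0$ and $(\tilde\alpha_i-\alpha_i^\star)g_i\le0$ for every $i$. Put $a_i=\alpha_i^\star/b_J$ and $\tilde a_i=\tilde\alpha_i/b_J$. Dropping the nonnegative terms with $i\notin J$ gives

$$\sum_{i\in J}(\tilde a_i-a_i)(\zeta_i-g_i)\le\frac\gamma4 .\tag{A.4}$$

Split $J$ into $J_1=\{i\in J:g_i>\gamma-\sigma\}$ and $J_2=J\setminus J_1$, and put $D=\sum_{J_2}a_i$. Since $a_i=1$ on $J_1$, the multiplier fraction $\hat\tau$ of $J$ satisfies

$$n\hat\tau=|J_1|+D.\tag{A.5}$$

By (L1), a summand of (A.4) with $i\in J_1$ is at least $(1-\tilde a_i)\gamma/4$. A summand with $i\in J_2$ is at least $(\tilde a_i-a_i)\zeta_i\ge\tilde a_i\gamma/4-a_i\gamma/2$. Hence

$$\sum_{J_1}(1-\tilde a_i)+\sum_{J_2}\tilde a_i\le2D+1 .$$

Define

$$X_1=\#\{i\in J_1:u(Z_i)<0\},\qquad X_2=\#\{i\in J_2:u(Z_i)\ge0\},\qquad X_0=\#\{i\in J:u(Z_i)=0\}.$$

We have $\tilde a_i=0$ when $u(Z_i)<0$, and $\tilde a_i=1$ when $u(Z_i)>0$. Therefore

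$$Y:=X_1+X_2\le2D+1+X_0.\tag{A.6}$$

**Step 4: disagreement in the population.** Put $A_1=n\Pi\{v>\gamma,\ u<0\}$ and $A_2=n\Pi\{v\le\gamma,\ u\ge0\}$. Applying (L2) conditionally on $\mathbb Q$ gives

$$A_1\le e^\theta n\Pi\{v>\gamma,\ u<-\sigma\},\qquad n\Pi\{v\le\gamma,\ u\ge-\sigma\}\le e^\theta A_2 .$$

Property (L2) also gives $\Pr\{|\zeta-x|\le\sigma\}\le(e^\theta-e^{-\theta})\min\{\Pr(\zeta\le x),\Pr(\zeta>x)\}$ for every $x$. Hence

$$n\Pi\{|u|\le\sigma\}\le(e^\theta-e^{-\theta})(A_1+A_2).$$

Combine these three bounds with Lemma 7 at $(\vartheta^\star,\tilde\vartheta)$. Since $e^{2\theta}\le1+3\theta$,

$$A_1\le(1+3\theta)X_1+cd,\qquad X_2\le(1+3\theta)A_2+cd,\qquad X_0\le3\theta(A_1+A_2)+cd.\tag{A.7}$$

Let $G=(A_1-X_1)+(X_2-A_2)$. The first two inequalities of (A.7) imply

$$G_+\le3\theta Y+cd,\qquad A_1+A_2=2A_1-X_1+X_2-G\le2Y+G_-+cd .$$

By (A.6) and the third inequality, $(1-6\theta)Y\le2D+3\theta G_-+cd$. With $\theta=1/20$, this gives $Y\le3D+G_-+cd$. Therefore

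$$G+\theta Y\le4\theta Y-G_-+cd\le12\theta D+cd.\tag{A.8}$$

**Step 5: cancellation.** We may assume $\Lambda\le\theta^2/2$. Otherwise $d/n\ge\Lambda>1/800$, and the theorem is trivial for $c\ge800$. Take any deterministic $\rho\in[\Lambda/\theta,\theta]$, so that $\psi_\rho$ is $\theta$-Lipschitz.

With $V$ and $\hat V$ as in Lemma 5, the definitions and (A.5) give

$$n\Psi\{v>\gamma\}=nV+A_1-A_2,\qquad n\hat V=n\hat\tau-D-X_1+X_2 .$$

In particular, $n|\hat V-\hat\tau|\le D+Y$. By Lemma 5 and (A.8),

$$\begin{aligned}n\Psi\{v>\gamma\}&=n\hat\tau-D+n(V-\hat V)+G\\&\le n\hat\tau+n\psi_\rho(\hat\tau)-(1-\theta)D+G+\theta Y\\&\le n\hat\tau+n\psi_\rho(\hat\tau)-(1-13\theta)D+cd .\end{aligned}$$

Since $13\theta<1$, we conclude that

$$\Psi\{v>\gamma\}\le\hat\tau+\psi_\rho(\hat\tau)+cd/n.\tag{A.9}$$

This statement does not involve the perturbations. It therefore holds with probability at least $1-\delta/2$ over the training measures alone.

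**Step 6: choice of $\rho$.** For part (a), take $\rho=\sqrt{2\Lambda}$, which lies in $[\Lambda/\theta,\theta]$. Then $\psi_\rho\le\sqrt{\Lambda/2}+3\Lambda$ on $[0,1]$.

For part (b), $\hat\tau$ equals the deterministic nominal level $\tau$ of $J$. Let $\rho_0=\sqrt{2\Lambda(1-\tau)/\tau}\in[0,\infty]$, and let $\rho$ be the point of $[\Lambda/\theta,\theta]$ nearest to $\rho_0$.

- If $\rho=\rho_0$, then $\psi_\rho(\tau)\le\sqrt{2\tau(1-\tau)\Lambda}+3\Lambda$.
- If $\rho_0>\theta$, then $\tau\le2\Lambda/\theta^2$, and so $\psi_\rho(\tau)\le4\Lambda/\theta$.
- If $\rho_0<\Lambda/\theta$, then $1-\tau\le\Lambda/(2\theta^2)$, and again $\psi_\rho(\tau)\le4\Lambda/\theta$.

Substitute these bounds into (A.9), use $\Lambda\le d/n$, and take a union bound over the two families. ∎

### A.6 Proof of Proposition 2

Write $n=N/2$, so that $\tau^+=2(\nu+\eta)$ and $\tau^-=2\eta/b$. In parts (a) and (b), all $M$ kernels equal $\mathbf 1\{\boldsymbol\xi=\boldsymbol\xi'\}$.

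**Part (a).** Let $\Psi^+$ and $\Psi^-$ be uniform on the Dirac measures of two disjoint sets of size $10N^2$. With probability at least $0.9$, all training measures are distinct. On that event take uniform $\beta$, multipliers $\tau^+$ on $J^+$ and $b\tau^-$ on $J^-$, and

$$s=\frac{4(\nu+\eta)}{\nu N}-1,\qquad t=\frac{4(\nu+2\eta)}{\nu N}.$$

Every $g_i$ vanishes and (2.2) holds with equality, so this is a saddle point. The saddle points form a product set, and these multipliers are interior. Hence every optimal solution has the same center, $s$ and $t$.

An unseen Dirac measure has $h=4(\nu+\eta)/(\nu N)$ and $t-h=4\eta/(\nu N)$. Such measures have mass at least $0.9$ under each meta-distribution.

**Part (b).** Let $\Xi=\{0,1\}$, and let $\mathbb Q_a$ be the Bernoulli law with mean $a$, whose embedding is $(1-a,a)$. Put $a_0=\eta/(2(\nu+\eta))$. Let $\Psi^-$ be concentrated on $\mathbb Q_1$. Let $\Psi^+$ give mass $p=\tau^++x\sqrt{\tau^+(1-\tau^+)/n}$ to $\mathbb Q_{a_0}$ and the rest to $\mathbb Q_0$.

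Write $A=\sum_{J^-}\alpha_i^\star\ge N\eta$. By (2.2), the center is $(1-z,z)$ with

$$N\nu z\le(N\nu+A)a_0-A\le-N\eta/2 .$$

Hence $h(\mathbb Q_a)=2(a-z)^2-R^2$ has slope at least $2\eta/\nu$ on $[0,1]$. Both families carry a positive multiplier, so $t^\star\ge h(\mathbb Q_1)>h(\mathbb Q_{a_0})\ge0$. The inclusive multipliers therefore sum to $n\tau^+$.

Suppose fewer than $n\tau^+$ training measures equal $\mathbb Q_{a_0}$. Then some copy of $\mathbb Q_0$ has a positive multiplier, so $h(\mathbb Q_0)\ge0$ and $h(\mathbb Q_{a_0})\ge2\eta a_0/\nu=\gamma_0$. This gives $p^+(\gamma)\ge p$ for all $\gamma<\gamma_0$. By the central limit theorem, the supposed event has probability tending to $\Phi(-x)$.

**Part (c).** Let $c_2=\min\{\tau^+,1-\tau^+\}/1000$, and choose a power of two $B\in(c_2\bar m/2,\ c_2\bar m]$. Then $2B\le M$ and $\gamma<1/(32\sqrt B)$. Let $H$ be a $B\times B$ Hadamard matrix, and put $x=B/640$ and $p=x/n$.

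Each point of $\Xi$ consists of a type and a tag in $[100N^2]$. The types are *low*, *high*, *exclusive*, and the *middle* types $(j,\varsigma)\in[B]\times\{\pm1\}$. For $m=(l,e)\in[B]\times\{\pm1\}$, let $k_m(\boldsymbol\xi,\boldsymbol\xi')=a_m(\boldsymbol\xi)\mathbf 1\{\boldsymbol\xi=\boldsymbol\xi'\}$, where

$$a_m=\tfrac14\ \text{(low)},\qquad\tfrac12+\tfrac18e\varsigma H_{jl}\ \text{(middle)},\qquad\tfrac34\ \text{(high)},\qquad1\ \text{(exclusive)}.$$

Repeat kernels to obtain $M$ of them.

All sources are Dirac measures with uniform tags. Under $\Psi^-$, the type is exclusive. Under $\Psi^+$, it is high with probability $\tau^+-p/4$, a uniformly chosen middle type with probability $p$, and low otherwise.

For small $c_1$ and large $N$, the following hold together with probability at least $0.9$:

1. All training points are distinct.
2. There are at most $n\tau^+-x/8$ high points and at least $x/2$ middle points.
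3. At most $x/32$ middle points share their index $j$ with another middle point.

Indeed, the first fails with probability at most $1/100$. The second fails with probability at most $16n/x^2+4/x$ by Chebyshev's inequality. The third fails with probability at most $1/20$, since the expected number of such points is at most $x^2/B=x/640$.

On this event, consider any optimal solution and put $a=\sum_m\beta_m^\star a_m$. By (A.1), the score at a training point is

$$h(\mathbb P_i)=s^\star+a(\boldsymbol\xi_i)\Big(1-\frac{2\alpha_i^\star y_i}{N\nu}\Big).$$

For large $N$, low scores are strictly below middle scores, and inclusive scores are strictly below exclusive scores. Both families carry a positive multiplier, so $t^\star>0$ and $\sum_{J^+}\alpha_i^\star=n\tau^+$.

The middle multipliers sum to at least $x/8$. Otherwise some middle point has multiplier below one, hence score at most zero. All low multipliers then vanish, and the inclusive sum is below $n\tau^+$, a contradiction.

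For middle points put $\omega_i=\alpha_i^\star(1-\alpha_i^\star/(N\nu))\in[\alpha_i^\star/2,\,1]$, so that $W:=\sum\omega_i\ge x/16$. Let $w_j$ be the sum of $\varsigma_i\omega_i$ over middle points with index $j$. By the third property, $\|w\|_1\ge W-x/32\ge W/2$. Hence

$$\|H^\top w\|_\infty\ge\|w\|_2\ge\frac W{2\sqrt B}.$$

Only the regularizer and the middle points make $\mathscr L(\cdot,\alpha^\star)$ depend on $\beta$. Comparing $\beta^\star$ with the best vertex of the simplex gives, for large $N$,

$$\sum_{\text{middle}}\omega_i\Big(a(\boldsymbol\xi_i)-\frac12\Big)\le-\frac W{16\sqrt B}+2\lambda\le-\frac W{32\sqrt B}.$$

So some middle point with a positive multiplier has $a(\boldsymbol\xi_i)\le1/2-1/(32\sqrt B)$. Its score is nonnegative, which gives $s^\star\ge-1/2+1/(32\sqrt B)$.

Every unseen point with $a\ge1/2$ therefore has $h=a+s^\star>\gamma$. This covers the high type and at least one type in each pair $(j,\pm1)$. Consequently,

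$$p^+(\gamma)\ge\tau^+-\frac p4+\frac p2-\frac1{100N}\ge\tau^++\frac p8\ge\tau^++\frac{c_1\bar m}N .\qquad∎$$

### A.7 Proof of Corollary 3

The empirical measures are independent, and identically distributed within each family. Theorem 1 therefore applies to them and to the meta-distributions they induce. Step 1 of Section A.5 also shows that $\hat R^2\ge0$.

Condition on the training data. Couple a new $\mathbb Q\sim\Psi^\pm$ with an empirical measure $\hat{\mathbb Q}$ generated by the same sampling mechanism, using $n'\ge n_0$ observations. Given $\mathbb Q$ and $n'$, the distance $\|\mu_{\hat\beta,\hat{\mathbb Q}}-\mu_{\hat\beta,\mathbb Q}\|$ has mean at most $\sqrt{C/n'}$ and bounded differences $2\sqrt C/n'$. By McDiarmid's inequality, it exceeds $\Delta$ with probability at most $1/N$.

Suppose this distance is at most $\Delta$, and let $\hat h$ be the empirical score. By the triangle inequality, $\mathbb Q\notin\widehat{\mathcal U}$ implies $\hat h(\hat{\mathbb Q})>\gamma$. Likewise, the exclusive event of the corollary implies $\hat h(\hat{\mathbb Q})<\hat t-\gamma$. Theorem 1 bounds the probabilities of these two events. Finally, the cost inequality holds for all $\mathbf x$ whenever $\mathbb P\in\widehat{\mathcal U}$. ∎
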